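# SCouT: The Price of Decentralization in Minimum-Effort Reconfiguration of Large Multi-Agent Systems in Free Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much control effort a swarm loses when a centralized collision-free planner is replaced by a distributed policy. We consider $N$ identical, fully actuated Lagrangian agents that move from rest to rest in a bounded, obstacle-free workspace of dimension $n\ge2$. The starts, and likewise the goals, are separated by a fixed factor $\sigma>1$ times the safe distance. A policy has *reach* $V$ if no agent is farther than $Vt$ from its start at time $t$. For large $V$ and $N\ge V^{40n^2}$, we construct a deterministic policy of reach $V$, called SCouT, whose effort per agent is within $O(1/V)$ of the global optimum on every such task. The agents have memory, a common clock and a common frame, but no identifiers and no radio. Their sensing radius is a constant multiple of the safe distance. A tracking layer makes the policy robust to bounded disturbances and small sensing errors. Conversely, for double integrators at a small fixed density, every distributed policy of reach $V$ loses $\Omega(1/V)$ per agent on some task, even with unlimited communication over a small fixed fraction of the workspace. In that setting the price of decentralization is therefore $\Theta(1/V)$. Computation is not restricted in either bound.

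## I. Introduction

A common way to control a large team of robots or spacecraft is to imitate a centralized planner with a policy that uses only local observations [1], and then to certify that policy with a filter. The CaRT architecture of Tsukamoto et al. [2] does this in two layers: one generates a safe target trajectory, and the other tracks it robustly. In their spacecraft reconfiguration experiment, the effort is $4.64$ times that of the global solution. They attribute the gap to disturbance and to decentralization.

This raises the question of how much of such a gap is unavoidable. The optimal plan solves a nonconvex problem that couples all the agents, while each agent knows one goal and sees a bounded number of neighbors. We answer the question for large swarms in free space with a policy called SCouT (Sort, Count, and Track) and a lower bound of the same order.

#### Contributions

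First, we show that local observations suffice to approach the global optimum on every separated rest-to-rest task (Theorem 1). The loss per agent is $O(1/V)$ once $N\ge V^{40n^2}$, where $1/V$ is, up to a constant, the fraction of the mission that one agent needs to cross the workspace. Letting $V$ grow slowly with $N$ makes the loss vanish. The assignment of goals is arbitrary, the dynamics may be nonlinear, and the density may be arbitrarily near close packing. In particular, the result covers congested tasks in which collision avoidance accounts for a fixed share of the optimal cost. The proof shows that the optimal cost is nearly determined by a coarse histogram of the task, which the agents can compute by moving at little cost.

Second, we add a tracking layer in the manner of [2]. It preserves safety under disturbances of size $\bar d$ and small sensing errors, at an extra cost of $O(\bar d+\bar d^2)$ per agent (Theorem 2).

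Third, we prove that the order $1/V$ cannot be improved for double integrators at a small fixed density (Theorem 3). This holds for every distributed policy, learned or designed. It is unaffected by shared randomness, or by unlimited messages over a small fixed fraction of the workspace.

These results concern information and effort. Each SCouT agent makes one call to a centralized planner, or to a table computed offline, and we do not bound the running time of that call. The constants are large, and nothing is claimed for teams as small as those simulated in [2].

#### Related Work

Minimum-effort collision-free planning is usually solved by sequential convex programming [3]. Kamm, Terpin, and D'Andrea recently solved the two-robot problem exactly [4] and gave a centralized solver for very large fleets [5]. For interchangeable robots, an optimal assignment removes the collisions under a separation assumption [6]. For labeled robots with first-order dynamics, centralized algorithms approximate the makespan within constant factors [7], [8]. Distributed barrier methods [1], [2], [9] address safety but do not bound the loss against the global optimum.

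Such bounds exist in linear-quadratic control, where the loss can decay exponentially in the information radius [10]. Theorem 3 shows that collision avoidance behaves differently. We know of no earlier distributed policy whose loss vanishes uniformly over labeled tasks at positive density, and of no matching lower bound.

Several of our tools are classical. Signaling through control goes back to Witsenhausen [11]. Robots that exchange bits by moving appear in [12], and mobile message carriers in [13]. Letting one robot pass while the others step aside is used in [14]. Our routing adapts bitonic sorting [15], its mesh layout [16], its merge-split form [17], and monotone hypercube routing [18]. The lower bound combines an indistinguishability argument, as in [19], with a variation of the time parameter.

#### Notation

We write $\|\cdot\|$ for the Euclidean norm and $e_1,\dots,e_n$ for the coordinate vectors. A configuration is $s$-separated if its points are at mutual distance at least $s$. Unless stated otherwise, constants, including those in $O(\cdot)$, depend only on $n$, $\sigma$, the workspace, and the dynamics.

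## II. Problem Formulation

We consider $N$ identical agents with positions $p^i\in\mathbb R^n$, $n\ge2$, velocities $v^i=\dot p^i$, and dynamics

$$M(p^i)\dot v^i+C(p^i,v^i)v^i+F(p^i,v^i)=u^i+d^i. \tag{1}$$

Here $F$ collects gravitational, gyroscopic and damping forces. The disturbance $d^i$ is zero except in Sec. IV.

**Assumption 1.** The matrices $M$ and $C$ are smooth, $M$ is symmetric positive definite, $C$ is linear in $v$, and $\dot M-2C$ is skew-symmetric. The function $F$ is globally Lipschitz.

This includes free-flying point masses and linearized relative motion about a circular orbit.

Fix $\sigma>1$ and a compact workspace $W\supseteq[0,2]^n$. Let $r>0$ be the required distance between agents, including any tracking margin. A *task* $\mathcal T$ is a list of starts $p_0^i$ and goals $p_f^i$. It is *admissible* if the starts form a $\sigma r$-separated configuration in $[0,1)^n$ and the goals do too.

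A *plan* for $\mathcal T$ is a family of paths $p^i:[0,1]\to W$ with square-integrable accelerations that go from rest at $p_0^i$ to rest at $p_f^i$ and are $r$-separated at all times. Its effort and the global optimum are

$$J=\sum_{i=1}^N\int_0^1\|u^i\|^2dt,\qquad J^*(\mathcal T)=\inf_{\text{plans for }\mathcal T}J. \tag{2}$$

This is the planning problem of the reconfiguration experiment in [2], with endpoints at rest. The *regret* of a plan is $(J-J^*(\mathcal T))/N$.

### A. Distributed Motion Planning Policy

In a distributed policy, information passes between two agents only while they are within a distance $r_{\rm sen}$. We take the following consequence as the definition.

**Definition 1.** A policy is *distributed* if it has the following property. Let two tasks have the same starts and assign the same goals to a set $A$ of agents. If, in both runs, no agent of $A$ comes within $r_{\rm sen}$ of an agent outside $A$ during $[0,t]$, then the agents of $A$ move identically in the two runs during $[0,t]$.

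The policy has *reach* $V$ if

$$\|p^i(t)-p^i(0)\|\le Vt\qquad\text{for all }i,t. \tag{3}$$

A randomized policy must satisfy these conditions for each value of its random seed.

A speed limit $V$ implies (3). Definition 1 allows instantaneous multi-hop messages of any length, and our lower bound holds in this generality.

SCouT uses much less. All agents run the same deterministic program, which depends on $r$ and $V$ but not on $N$. Each agent has memory and knows its own state, its own goal, the time, and a common frame. At scheduled instants it observes the unlabeled positions of the agents within $r_{\rm sen}$.

### B. Recovering Global Optimality from Local Observations

*1) Planning layer.* We divide space into blocks and count the agents that must travel between each pair of blocks. Short moves inside the blocks turn the task into a canonical one that depends only on these counts. A few couriers collect and distribute the counts. All agents then know the same canonical task and can follow the same plan for it.

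*2) Tracking layer.* Every observation is used only to decide which points of a fixed grid are occupied. Small tracking and sensing errors therefore change no decision.

*3) Relationship with CaRT.* We keep the separation in [2] between a safe target trajectory and its robust tracking. The difference is in the first layer. CaRT minimizes the instantaneous change to a learned input, whereas SCouT spends a small amount of effort on acquiring information.

## III. Distributed Construction of Near-Optimal Safe Trajectories

In Secs. III-A and III-B, lengths are measured in units of $r$.

### A. Local Rearrangement at Arbitrary Density

We first show that any fixed amount of slack allows the agents in a large enough cube to be rearranged without leaving it.

**Lemma 1.** *For each $\sigma_1>1$ there is $S_0=S_0(n,\sigma_1)$ with the following property. In a closed cube $Q$ of side at least $S_0$, any two labeled $\sigma_1$-separated configurations of the same size are joined by a piecewise smooth, $1$-separated motion inside $Q$.*

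*Proof.* Center $Q$ at the origin and let $L$ be its side. Put $\lambda=\sigma_1^{-1/2}$, $\nu=\lceil4/(1-\lambda)\rceil$, and $s=L/\nu$. Partition each axis into $\nu$ equal intervals, and let $c(x)$ be the center of the resulting tile that contains $x$. Move all agents linearly from $x$ to

$$\lambda^2x+\lambda(1-\lambda)c(x).$$

Each coordinate of $c(x)$ is a nondecreasing function of the same coordinate of $x$. Hence every coordinate difference keeps at least $\lambda^2$ times its original magnitude, and the motion is $1$-separated.

Each tile is mapped into a closed cube of side $\lambda^2s$, which we call a *pad*. The pads lie in $\lambda Q$ and are at least $\lambda(1-\lambda)s$ apart. Choose $S_0$ so that $\lambda(1-\lambda)s\ge1$ and $(1-\lambda)L/4\ge2$. The gap between $\lambda Q$ and $\partial Q$ then has width at least $s+2$. We can therefore add one empty spare pad so that all pads are at distance at least $1$ from each other and from $\partial Q$.

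We claim that any one agent can be transferred to any point $y$ of a pad that is at distance at least $1$ from the other agents, with the others ending where they began. Let $z$ be the position of the chosen agent and $x_j$ the initial positions of the others. Place agent $j$ at

$$x_j+\theta\frac{x_j-z}{\|x_j-z\|}.$$

First increase $\theta$ from $0$ to $1$. Next move $z$ to $y$ along a polygonal path that avoids the points $x_j$ and stays at distance at least $1$ from $\partial Q$. Such a path exists because $n\ge2$. Finally decrease $\theta$ to $0$.

The gradient of the convex function $x\mapsto\|x-z\|$ is monotone, so the distances among the other agents never fall below their initial values. Their distances to $z$ are $\|x_j-z\|+\theta\ge1$. They are displaced by at most $1$, so they stay in $Q$. This proves the claim.

Fix a $1$-separated subset of a pad of maximum cardinality, copy it to every pad, and call its points *marks*. For each original pad in turn, transfer its agents to marks of the spare pad and then back to marks of their own pad. In this way both given configurations can be brought onto marks.

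At least one mark is always free. We can therefore pass between any two labeled configurations on marks by placing the agents one at a time, first transferring any occupant of the required mark to a free mark. ∎

### B. Cells and Elementary Safe Steps

We may assume $\sigma\le2$ in this section. Put $\sigma_1=(1+\sqrt\sigma)/2$. Choose integers $1/\mu$ and $S$ with

$$0<\sqrt n\,\mu\le\sigma_1-1,\qquad S-1\ge S_0(n,\sigma_1),\qquad(1-\sigma^{-1/2})S\ge10.$$

The *grid* is $\mu\mathbb Z^n$, and the *cells* are the translates of $[0,S)^n$ by $S\mathbb Z^n$. In its own coordinates, each cell has

- a *dock* at $(1,\dots,1)$;
- a *stand* at $(3,\dots,3)$;
- a *core* $[5,S-5]^n$;
- $m$ numbered *slots*, which form a $\sigma_1$-separated set of grid points in the core of maximum cardinality.

A *resting configuration* is a $\sigma_1$-separated configuration of motionless agents on docks, stands, and grid points of cores. We require $r_{\rm sen}\ge c_0r$ with $c_0=\sqrt nS+1$, so that every agent sees its whole cell. Coordination uses four synchronous steps, each of which begins and ends at rest.

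**(a) Entry and exit.** An agent at $x$, in the cell with center $c$, moves linearly to $c+\sigma^{-1/2}(x-c)$. It then moves to a nearest grid point $\iota(x)$, which lies in the core. If the initial configuration is $\sigma$-separated, distances stay at least $\sqrt\sigma$ on the first leg, by the coordinate argument of Lemma 1. They stay at least $\sqrt\sigma-\sqrt n\mu\ge\sigma_1$ on the second leg. In particular, a cell contains at most $m$ starts and at most $m$ goals of an admissible task. Exit is the time reversal of entry from the goals.

**(b) Signal.** Each agent shows one bit by moving by $\mu e_1$ or staying still. Everyone observes, and the movers return. Distances stay at least $\sigma_1-\mu\ge1$. Since $\mu<\sigma_1/2$, every agent can attribute each bit in its cell to the position of its sender.

**(c) Rearrangement.** The agents of a cell pass from one resting configuration to another, with a prescribed target for each agent. They use a motion from Lemma 1 inside $[\frac12,S-\frac12]^n$. These cubes are at distance at least $1$ from each other, so all cells can act at once. There are finitely many cases. We fix one motion for each and time it to stop at every corner, so that its acceleration is bounded.

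**(d) Shift.** All agents on docks translate by the same axis-parallel vector in $S\mathbb Z^n$, using the time profile $3t^2-2t^3$. Their mutual distances are constant. Each keeps a transverse coordinate equal to $1$ modulo $S$, whereas every other agent has all coordinates in $[3,S-5]$ modulo $S$. A shift is thus safe at any speed.

We now return to the original units. Under an acceleration bound $a$, steps (a)–(c) take time $O(\sqrt{r/a})$, and a shift of length $\ell$ takes time $\sqrt{6\ell/a}$.

### C. Sorting, Delivery, and Counting

Dividing the unit cube into subcubes of diameter at most $r$ shows that an admissible task has $N\le(\sqrt n/r+1)^n$. Hence, for $N\ge2^n$,

$$r\le2\sqrt n\,N^{-1/n}. \tag{4}$$

Assume that $N$ is large enough to force $Sr<1$, and choose $q\ge1$ with $2^qSr\in[1,2)$. Give each cell of $[0,2^qSr)^n$ a $qn$-bit *address* by interleaving the binary digits of its coordinates. Changing bit $j$ from $0$ to $1$ translates a cell by an axis-parallel vector $w_j$ of length $2^{\lfloor j/n\rfloor}Sr$.

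For a chosen $k\le q$, a *block* is a set of cells whose addresses agree in all bits $j\ge kn$. It is a cube of side $h=2^kSr$. There are $K^n$ blocks, where $K=2^{q-k}$. Numbering cells and slots from zero, we give slot $l$ of cell $c$ of a block the *rank* $cm+l$.

Each rearrangement below is preceded by $O(q)$ signal steps, in which the agents show their keys and intended moves. Ties are broken by position. Thus all agents in a cell agree on which rearrangement to perform. The timetable of steps never depends on the task.

**Lemma 2.** *Start from a resting configuration with empty docks and stands. Each of the following operations can be performed safely in all blocks at once, with acceleration at most $a$, in time $O((\sqrt h+q^3\sqrt r)/\sqrt a)$.*

1. *Sort: if each agent has a key of at most $qn$ bits, place the agents of each block at ranks $0,1,2,\dots$ in nondecreasing order of key.*
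2. *Deliver: if the goals are $\sigma r$-separated and each agent is in the block of its goal, bring all agents to rest at their goals.*

*Proof.* We use two classical facts. The bitonic network sorts $2^b$ entries by layers of comparators. In each layer the compared addresses differ in one common bit $j$, and bit $j$ is used in $b-j$ layers [15]. A sorting network also sorts lists of $m$ entries each, if every comparator is replaced by the operation that gives one list the $m$ smallest and the other the $m$ largest of their $2m$ entries [17].

Put the agents on slots, and regard empty slots as having key $+\infty$. To execute a comparator, repeat the following $m$ times. The cell that should keep the large keys sends its agent of smallest key, if it has one, to the other cell through the docks. If the receiver now has $m+1$ agents, it sends back one of largest key. Each repetition exchanges the smallest key on one side with the largest on the other whenever they are out of order, so $m$ repetitions suffice.

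We treat the two orientations of the comparators in a layer one after the other, so that all docked agents always shift by the same vector. A final rearrangement orders each cell. There are $O(q^3)$ steps other than shifts. The shifts take total time

$$O\Big(\sum_{j<kn}(kn-j)\,2^{j/(2n)}\sqrt{r/a}\Big)=O(\sqrt{h/a}).$$

This proves part 1.

For part 2, first sort by the address of the goal cell. Divide the agents of a block into $m$ classes according to their rank modulo $m$. A class occupies consecutive cells $0,1,2,\dots$, one agent to a cell. Let $D_c$ be the goal address of its member in cell $c$. At most $m$ agents share a goal cell, so $D_{c+1}>D_c$. It follows that $|D_c-D_{c'}|\ge|c-c'|$.

Now correct the address bits from the most significant to the least, one class at a time. After bit $j$ has been corrected, the member that began in cell $c$ has the bits $\ge j$ of $D_c$ and the bits $<j$ of $c$. If two members shared a cell, we would have $|D_c-D_{c'}|<2^j\le|c-c'|$, which is impossible.

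To correct bit $j$, first shift the members that need $+w_j$, and then those that need $-w_j$. If an agent arriving in the first shift finds a member of its class, that member must be about to leave, and the two exchange dock and slot. The slots therefore always suffice.

When all bits are correct, every agent is in its goal cell. The agents signal their points $\iota(p_f^i)$, rearrange onto them, and exit. The time is bounded as in part 1. ∎

Take $k=q$, so that there is one block. Since $q^3\sqrt r=O(1)$, entry followed by delivery takes time $O(1/\sqrt a)$. With $a$ a large constant, this is a plan with bounded speeds and inputs. Thus every admissible task with $N$ large satisfies

$$J^*(\mathcal T)=O(N). \tag{5}$$

Let $H_{\alpha\beta}$ be the number of agents with start in block $\alpha$ and goal in block $\beta$. We call $H$ the *histogram* of the task. It can be written with $O(K^{2n}q)$ bits.

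**Lemma 3.** *Agents resting on slots can all learn $H$ and return to their slots, safely and with acceleration at most $a$. The shifts by $\pm w_j$ with $j\ge kn$ take total time $O(1/\sqrt a)$ and involve at most $K^n$ agents. All other steps take total time $O((\sqrt h+K^{2n}q^2\sqrt r)/\sqrt a)$.*

*Proof.* In each nonempty cell the agents signal their start and goal blocks. One of them, the *courier*, moves to the stand with the histogram of the cell.

Perform rounds $j=0,\dots,qn-1$. In round $j$, each courier on a stand whose address is an odd multiple of $2^j$ docks and shifts by $-w_j$. If the stand at its destination is empty, it takes that stand. Otherwise it signals its histogram to the occupant, who adds it to its own. The visitor then shifts back and retakes the stand it left.

By induction, the following holds before round $j$ for every multiple $c$ of $2^j$. The stand of $c$ is occupied exactly when the cells $c,\dots,c+2^j-1$ were not all initially empty, and its occupant holds their combined histogram. After the last round, the courier in cell $0$ therefore holds $H$.

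Now undo the motions of the rounds in reverse order. At each meeting, the occupant of the stand signals $H$ to the visitor. After round $j$ has been undone, every courier at a multiple of $2^j$ knows $H$, because it either just came from a stand at a multiple of $2^{j+1}$, remained on one, or visited the occupant of one. Finally each courier signals $H$ to its own cell and returns to its slot.

Only the couriers that stand at multiples of $2^{kn}$ before round $kn$ take part in shifts with $j\ge kn$. There are at most $K^n$ of them. The shift times form geometric sums, and each of the $O(q)$ rounds has $O(K^{2n}q)$ other steps. ∎

### D. Near-Optimal Policy for Lagrangian Systems

The histogram defines a *canonical task* $\mathcal T_H$. For every pair $(\alpha,\beta)$ and every integer $0\le l<H_{\alpha\beta}$, this task has one agent that goes

$$\text{from rank }\ l+\sum_{\beta'<\beta}H_{\alpha\beta'}\ \text{ of block }\alpha\quad\text{to rank }\ l+\sum_{\alpha'<\alpha}H_{\alpha'\beta}\ \text{ of block }\beta.$$

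These ranks exist because each cell contains at most $m$ starts and at most $m$ goals.

Given $V$, choose

$$K\in[V^8,2V^8)\ \text{ a power of two},\qquad a=\varepsilon V^2,\qquad\tau=c_2/V, \tag{6}$$

where the constants $\varepsilon$ and $c_2$ are fixed in the proof below. For each of the finitely many histograms of admissible tasks, fix a plan $P_H$ for $\mathcal T_H$ with effort at most $J^*(\mathcal T_H)+N/V$, where $N=\sum H_{\alpha\beta}$. The proof shows that such a plan exists. SCouT has three stages.

1. During $[0,\tau]$, the agents enter, sort by goal block, and learn $H$.
2. During $[\tau,1-\tau]$, each agent follows the path of $P_H$ that begins at its slot, uniformly sped up to fit the interval.
3. During $[1-\tau,1]$, the agents are delivered to their goals.

Agents wait at rest during any unused time.

**Theorem 1.** *Under Assumption 1, there are constants $V_0$ and $c_1$ such that the following holds for all $V\ge V_0$, $r>0$, and $r_{\rm sen}\ge c_0r$. On every admissible task $\mathcal T$ with $N\ge V^{40n^2}$ agents, SCouT produces a plan, satisfies the reach condition (3), and has effort*

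$$J\le J^*(\mathcal T)+c_1\frac NV. \tag{7}$$

*Proof.* **Timing.** By (4), $r=O(V^{-40n})$. Hence $Sr<1$ and $K\le2^q$ if $V_0$ is large. Since $q=O(\log(1/r))$, we have $q^3\sqrt r=O(r^{9/20})=O(V^{-18n})$. As $n\ge2$, it follows that

$$\sqrt h=O(V^{-4}),\qquad K^{2n}q^3\sqrt r=O(V^{-4}),\qquad K^n/N=O(V^{-4}). \tag{8}$$

Every elementary step begins at rest and lasts $O(1/\sqrt a)$, so its speeds are $O(\sqrt a)$. Choose $\varepsilon$ so that they are at most $V/2$. By Lemmas 2 and 3 and (8), stages 1 and 3 take time $O(1/V)$. Choose $c_2\ge\operatorname{diam}W$ so that each fits in time $\tau$, and require $V_0\ge4c_2$, so that $\tau\le1/4$.

**Safety, arrival, and reach.** After stage 1, the agents occupy exactly the starts of $\mathcal T_H$. They are sorted by goal block, so the canonical goal attached to an agent's slot lies in the block of its true goal. All agents know $H$ and follow the same plan $P_H$. Stage 2 is therefore safe, and it ends in a configuration to which Lemma 2 applies. Condition (3) holds for $t\le\tau$ by the speed bound. It holds for $t\ge\tau$ because $V\tau\ge\operatorname{diam}W$.

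**Effort of coordination.** By Lemmas 2 and 3 and (8), the time spent moving in stages 1 and 3, summed over the agents, is

$$O\big((NV^{-4}+K^n)/\sqrt a\big)=O(NV^{-5}).$$

By (1), a moving agent needs $\|u\|=O(a+\|v\|^2+1)=O(V^2)$, and a resting agent needs $\|u\|=O(1)$. These two stages therefore cost

$$O(V^4\cdot NV^{-5}+N\tau)=O(N/V). \tag{9}$$

Only bounds on speed and acceleration were used, so (9) also holds for the time reversals of these motions.

**Effort of speeding up.** Let a plan with effort $J_1$ be sped up by the factor $\kappa=(1-2\tau)^{-1}\le2$. Since $C(p,v)v$ is quadratic in $v$, the input at the corresponding point of the path becomes

$$\tilde u=\kappa^2u+F(p,\kappa v)-\kappa^2F(p,v)=\kappa^2u+O(\tau)(1+\|v\|).$$

Skew-symmetry gives $\frac d{dt}(\frac12v^\top Mv)=v^\top(u-F)$. By Gronwall's inequality, $\sup_t\|v\|^2=O(1+\int_0^1\|u\|^2dt)$ for each agent. The effort after speeding up is therefore at most

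$$J_1+O(\tau)(N+J_1). \tag{10}$$

**Comparison of the two tasks.** The motions of stages 1 and 3 depend on $\mathcal T$ but not on the choice of $P_H$. Take any plan for $\mathcal T$. Run stage 1 backward, then this plan sped up by $\kappa$, and then stage 3 backward. The agents go from their canonical starts to their true starts, then to their true goals, and then to their canonical goals. The pieces join at rest, so the result is a plan for $\mathcal T_H$. By (5), (9), and (10),

$$J^*(\mathcal T_H)\le J^*(\mathcal T)+O(N/V). \tag{11}$$

Thus $P_H$ exists and has effort at most $J^*(\mathcal T)+O(N/V)$. Applying (10) to $P_H$ and adding (9) gives (7). ∎

**Remark 1.** The choice $V=N^{1/(40n^2)}$ makes the regret tend to zero uniformly over admissible tasks. For double integrators, $J^*\ge12\sum_i\|p_f^i-p_0^i\|^2$. Hence $J/J^*\to1$ whenever the mean squared displacement stays bounded away from zero.

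**Remark 2.** The plan $P_H$ may come from any deterministic planner whose output is collision-free. If that planner is optimal within a factor $\gamma\ge1$, the same proof gives $J\le\gamma J^*+O(\gamma N/V)$. Its input is a histogram whose number of entries depends on $V$ but not on $N$.

**Remark 3.** Condition (3) does not limit the speeds in stage 2. Suppose that the benchmark $J^*(\mathcal T)$ is restricted to plans with speeds at most $V/4$, and that $P_H$ is chosen among plans with speeds at most $V/2$. The same proof then gives (7) with all speeds at most $V$.

## IV. Robustness to External Disturbance

We now let $\|d^i\|\le\bar d$, and write $r=r_s+\Delta r_s$, where $r_s$ is the physical safe distance and $\Delta r_s>0$ is a margin, as in [2]. Each agent uses SCouT to generate a target trajectory $p_d^i$, rounding all observed positions to the grid $\mu r\mathbb Z^n$.

The target is tracked by a standard computed-torque law [20]. Omitting the agent index, put $e=p-p_d$ and $z=\dot e+e$, and let

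$$u=M(p)(\ddot p_d-\dot e-k_rz)+C(p,v)v+F(p,v). \tag{12}$$

**Theorem 2.** *Assume the hypotheses of Theorem 1, and put $\delta=\min\{\Delta r_s/2,\mu r/5\}$. Suppose that each agent knows its own state and measures the positions of its neighbors with error at most $\delta$. For every sufficiently large gain $k_r$, chosen independently of the task, the agents stay $r_s$-separated, end within $\delta$ of their goals, and use effort*

$$J\le J^*(\mathcal T)+O\big(N(V^{-1}+\bar d+\bar d^2)\big),$$

*where $J^*$ is the disturbance-free optimum with separation $r$.*

*Proof.* Equations (1) and (12) give $\dot z=-k_rz+M^{-1}d$ and $\dot e=-e+z$, with zero initial values. As long as $p$ is within distance $1$ of $W$, the quantities $\|z\|$, $\|e\|$, and $\|\dot e\|$ are therefore $O(\bar d/k_r)$. For large $k_r$, these bounds hold on all of $[0,1]$ and give $\|e\|\le\delta$.

At an observation time all target positions are grid points. Each measurement is within $2\delta<\mu r/2$ of the corresponding target position, so rounding recovers that position exactly. Agents of one cell remain in range because $\sqrt nSr+2\delta\le c_0r$. By induction over the steps, the target trajectories equal the trajectories of the disturbance-free run. This proves the claims on safety and arrival.

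Let $u_d$ be the input of that run. For fixed $r$ and $V$ there are finitely many plans $P_H$. The target velocities and the $L^2$ norms of the target accelerations are thus bounded independently of the task. Since $M$, $C$, and $F$ are locally Lipschitz,

$$\|u-u_d+k_rM(p)z\|_{L^2}\le c(r,V)\,\bar d/k_r$$

for some constant $c(r,V)$. Also $\|k_rM(p)z\|=O(\bar d)$. Hence $\|u-u_d\|_{L^2}=O(\bar d)$ for large $k_r$. Summing over the agents and using the Cauchy–Schwarz inequality, (5), and (7) gives the effort bound. ∎

**Remark 4.** The safety argument uses only the bound $\|e\|\le\delta$. Under stochastic disturbance, it applies to any tracking law on the event that all tracking errors satisfy this bound throughout $[0,1]$.

## V. Fundamental Limit in Multi-Spacecraft Reconfiguration

We now consider free-flying spacecraft, $\ddot p^i=u^i$, at a fixed density $Nr^n=\phi$. The idea is that congestion in the middle of a mission makes it optimal to start faster. Agents that cannot yet know whether there will be congestion must use the wrong initial thrust on some task.

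### A. Indistinguishable Tasks

Put

$$G=\lceil(16\sqrt n\,\sigma)^n\rceil,\qquad b=\frac1{4G},\qquad\rho=\frac{\phi^{1/n}}{16},\qquad\phi_0=\Big(\frac{4b}5\Big)^n.$$

Let $0<\phi\le\phi_0$, so that $\rho\le b/20$, and let $N$ be large. Let $x_*$ be the center of the unit cube, and put $x_g=x_*-e_1/4+gb\,e_2$ for $g=1,\dots,G$.

Split the agents into $G$ groups of size at most $2N/G$. Start group $g$ on a cubic grid of mesh $\sigma r$ centered at $x_g$. It fits within distance

$$\tfrac12\sqrt n\,\sigma r(2N/G)^{1/n}\le\rho$$

of $x_g$. We define $G+1$ tasks with these starts.

- In $\mathcal T_0$, every group $g$ is to be translated by $2(x_*-x_g)$.
- In $\mathcal T_g$, only group $g$ is to be translated in this way. The other agents have their starts as goals.

All these tasks are admissible for large $N$.

### B. Lower Bound for All Distributed Policies

**Theorem 3.** *Let $\ddot p^i=u^i$ and $0<\phi\le\phi_0$. There are $c_3>0$ and $N_0$, depending only on $n$, $\sigma$, and $\phi$, such that the following holds for $N\ge N_0$, $r=(\phi/N)^{1/n}$, $V\ge1$, and $r_{\rm sen}\le b/4$. Every distributed policy of reach $V$, possibly randomized, that produces a plan for each of $\mathcal T_0,\dots,\mathcal T_G$ has expected regret at least $c_3/V$ on one of them.*

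*Proof.* Constants in this proof may depend on $\phi$. Fix the random seed, and let $R_g\ge0$ be the regret on $\mathcal T_g$. For $X=(X^1,\dots,X^N)$, write $|X|^2=N^{-1}\sum_i\|X^i\|^2$.

If collisions are ignored, the optimal paths of a task are

$$\bar p^i(t)=p_0^i+(3t^2-2t^3)(p_f^i-p_0^i).$$

For any plan $p$, put $\xi=p-\bar p$ and $\mathcal J(p)=\int_0^1|\ddot p|^2dt=J/N$. Since $\xi$ and $\dot\xi$ vanish at both ends and $\bar p$ is cubic, integration by parts gives

$$\mathcal J(p)=\mathcal J(\bar p)+\int_0^1|\ddot\xi|^2dt. \tag{13}$$

**Tasks with one moving group.** The line through $x_g$ and $x_*$ makes an angle of at most $\pi/4$ with $e_1$. It therefore passes at distance at least $b/\sqrt2$ from every other group center. Hence $\bar p$ is collision-free in $\mathcal T_g$, and (13) gives $R_g=\int_0^1|\ddot\xi|^2dt$ for $g\ge1$.

Put $t_0=b/(4V)$. By (3), agents of different groups stay at distance at least $b-2\rho-b/2>b/4$ during $[0,t_0]$, in every task. By Definition 1, group $g$ moves identically in $\mathcal T_g$ and $\mathcal T_0$ during this interval. Its paths $\bar p^i$ are also the same in the two tasks. From now on, $p$, $\bar p$, and $\xi$ refer to $\mathcal T_0$. Summing over the groups gives

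$$E:=\int_0^{t_0}|\ddot\xi|^2dt\le R_1+\dots+R_G. \tag{14}$$

**Congestion in $\mathcal T_0$.** All points $\bar p^i(\frac12)$ lie within $\rho$ of $x_*$. By a volume comparison, an $r$-separated configuration has at most

$$(4\rho/r+1)^n=(N^{1/n}/4+1)^n\le N/4$$

points within $2\rho$ of $x_*$. Thus $|\xi(\frac12)|^2\ge3\rho^2/4$. On the other hand, $\xi(\frac12)=\int_0^{1/2}(\frac12-t)\ddot\xi\,dt$, so $|\xi(\frac12)|^2\le\frac1{24}\int_0^1|\ddot\xi|^2dt$. By (13),

$$\mathcal J(p)-\mathcal J(\bar p)\ge\eta:=18\rho^2. \tag{15}$$

**Starting faster.** A common change of time preserves collision avoidance. Let $\chi(t)=\max\{1-t/t_0,0\}$ and $w=1+s\chi$, with $|s|\le\frac12$. Traverse $p$ with its speed at original time $t$ multiplied by $w(t)$, and then rescale the total duration to $1$. The result is a plan with effort per agent

$$\Phi_p(s)=\Big(\int_0^1\frac{dt}w\Big)^3\int_0^1w\,|w\ddot p+\dot w\dot p|^2dt.$$

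The first factor is $1-\frac32st_0+O(s^2t_0)$. Put $B(p)=\int_0^{t_0}|\ddot p|^2dt$, and note that $|\dot p|^2\le t_0B(p)$ on $[0,t_0]$. Expanding the second factor gives

$$\Phi_p(s)=\mathcal J(p)+s\Big(A(p)-\frac32t_0\mathcal J(p)\Big)+O\Big(s^2\big(B(p)+t_0\mathcal J(p)\big)\Big), \tag{16}$$

where

$$A(p)=3\int_0^{t_0}\chi|\ddot p|^2dt-\frac{|\dot p(t_0)|^2}{t_0}.$$

The same expansion holds for $\bar p$. Since $\bar p$ is optimal when collisions are ignored, $\Phi_{\bar p}$ has a minimum at $s=0$. Hence $A(\bar p)=\frac32t_0\mathcal J(\bar p)$.

The functional $A$ is a quadratic form of norm at most $3$ in $\ddot p\in L^2[0,t_0]$, and $B(\bar p)=O(t_0)$. If $E\le t_0$, it follows that $B(p)=O(t_0)$ and $|A(p)-A(\bar p)|=O(\sqrt{Et_0})$. By (15), there is therefore a constant $c_4\in(0,1]$ such that $E\le c_4t_0$ implies

$$A(p)-\tfrac32t_0\mathcal J(p)\le O(\sqrt{Et_0})-\tfrac32\eta t_0\le-\eta t_0.$$

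**Conclusion.** If $E>c_4t_0$, then $R_1+\dots+R_G>c_4t_0$ by (14). If $R_0>1$, then $R_0>t_0$. In the remaining case, $\mathcal J(p)=O(1)$ by (5), and (16) gives, for $0\le s\le\frac12$,

$$J^*(\mathcal T_0)/N\le\Phi_p(s)\le\mathcal J(p)-s\eta t_0+O(s^2t_0).$$

Taking $s$ to be a small positive constant yields $R_0\ge s\eta t_0/2$.

In every case, $R_0+\dots+R_G$ is at least a positive constant times $t_0=b/(4V)$. Averaging over the random seed and dividing by $G+1$ proves the theorem. ∎

**Corollary 1.** *Consider double integrators at a fixed density $Nr^n=\phi\in(0,\phi_0]$. For large $N$, the smallest worst-case regret over admissible tasks that a distributed policy of reach $V$ can achieve is $\Theta(1/V)$. This holds uniformly for $V_0\le V\le N^{1/(40n^2)}$ and $c_0r\le r_{\rm sen}\le b/4$.*

*Proof.* Combine Theorems 1 and 3. ∎

## VI. Conclusion

For large swarms of identical Lagrangian agents in free space, coarse observations of nearby positions suffice to come within $O(1/V)$ per agent of the centralized optimum on every separated rest-to-rest task. A tracking layer preserves safety under bounded disturbance. For double integrators at a small fixed density, the order $1/V$ is optimal. In that setting the worst-case loss is set by the time needed to carry information across the workspace. Extending the sensing range to a small fixed fraction of the workspace, or adding radios of that range, changes it by at most a constant factor.

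We have not treated obstacles, underactuation, memoryless policies, or the cost of computation. The lower bound is proved only for double integrators, and the threshold $N\ge V^{40n^2}$ has not been optimized.

## References

[1] B. Rivière, W. Hönig, Y. Yue, and S.-J. Chung, "GLAS: Global-to-local safe autonomy synthesis for multi-robot motion planning with end-to-end learning," *IEEE Robot. Autom. Lett.*, 2020.

[2] H. Tsukamoto, B. Rivière, C. Choi, A. Rahmani, and S.-J. Chung, "CaRT: Certified safety and robust tracking in learning-based motion planning for multi-agent systems," arXiv:2307.08602, 2023.

[3] F. Augugliaro, A. P. Schoellig, and R. D'Andrea, "Generation of collision-free trajectories for a quadrocopter fleet: A sequential convex programming approach," *IROS*, 2012.

[4] J. Kamm, A. Terpin, and R. D'Andrea, "A complete analytical characterization of optimal collision-free motion for two robots," arXiv:2610.41558, 2026.

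[5] J. Kamm, A. Terpin, and R. D'Andrea, "Contact-based optimization for collision-free motion planning for a million robots," arXiv:2610.41548, 2026.

[6] M. Turpin, N. Michael, and V. Kumar, "CAPT: Concurrent assignment and planning of trajectories for multiple robots," *Int. J. Robot. Res.*, 2014.

[7] E. D. Demaine, S. P. Fekete, P. Keldenich, H. Meijer, and C. Scheffer, "Coordinated motion planning: Reconfiguring a swarm of labeled robots with bounded stretch," *SIAM J. Comput.*, 2019.

[8] T. Guo and J. Yu, "Sub-1.5 time-optimal multi-robot path planning on grids in polynomial time," *Robotics: Science and Systems*, 2022.

[9] L. Wang, A. D. Ames, and M. Egerstedt, "Safety barrier certificates for collisions-free multirobot systems," *IEEE Trans. Robot.*, 2017.

[10] S. Shin, Y. Lin, G. Qu, A. Wierman, and M. Anitescu, "Near-optimal distributed linear-quadratic regulator for networked systems," *SIAM J. Control Optim.*, 2023.

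[11] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, 1968.

[12] Y. Dieudonné, S. Dolev, F. Petit, and M. Segal, "Deaf, dumb, and chatting asynchronous robots," *OPODIS*, 2009.

[13] W. Zhao, M. Ammar, and E. Zegura, "A message ferrying approach for data delivery in sparse mobile ad hoc networks," *MobiHoc*, 2004.

[14] I. Solomon and D. Halperin, "Motion planning for multiple unit-ball robots in $\mathbb R^d$," *WAFR*, 2018.

[15] K. E. Batcher, "Sorting networks and their applications," *AFIPS Spring Joint Computer Conference*, 1968.

[16] C. D. Thompson and H. T. Kung, "Sorting on a mesh-connected parallel computer," *Commun. ACM*, 1977.

[17] G. Baudet and D. Stevenson, "Optimal sorting algorithms for parallel computers," *IEEE Trans. Comput.*, 1978. See also D. E. Knuth, *The Art of Computer Programming*, vol. 3, Sec. 5.3.4.

[18] D. Nassimi and S. Sahni, "Data broadcasting in SIMD computers," *IEEE Trans. Comput.*, 1981.

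[19] N. Linial, "Locality in distributed graph algorithms," *SIAM J. Comput.*, 1992.

[20] J.-J. E. Slotine and W. Li, *Applied Nonlinear Control*. Prentice Hall, 1991.
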